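# Hierarchical False Discovery Rate Control with Optimal Power for High-dimensional Survival Analysis under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene-environment interaction studies often relate a censored survival time to $d$ genetic variables, $q$ environmental variables, and their products. For the Accelerated Failure Time (AFT) model, Liang, Zhang and Ma gave a procedure that respects the "main effects, interactions" hierarchy and controls the false discovery rate (FDR) when $q$ is fixed and the test statistics are weakly correlated. It needs interactions of order $\sqrt{\log d/n}$. In this article, we develop a hierarchical procedure that controls FDR asymptotically for every correlation structure and for diverging $q$. It does so for the main effects, for the interactions, and overall. Suppose that there are $s_1$ sufficiently strong main effects and $s_2$ interactions. The procedure then detects interactions at $\sqrt{2\log(qs_1/s_2)}$ standard errors. This boundary is free of $d$ and cannot be lowered even if the important genes are known. Neither sample splitting nor a sparse precision matrix is needed. The main tool is an approximate Cameron–Martin inequality for sums of independent high-dimensional vectors.

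**Keywords:** Censored survival; Gene-environment interaction; Hierarchical testing; Arbitrary correlation; E-values.

## 1. Introduction

Survival studies now commonly measure far more genetic variables than they have subjects, and interactions with environmental variables are of particular interest. Findings are usually required to respect a hierarchy: an interaction is reported only together with its main effect [2]. Liang, Zhang and Ma [1] study FDR control under this hierarchy in the AFT model, using debiased Lasso statistics. Their main result, Theorem 2 of [1], assumes a fixed $q$ and limits the number of correlated pairs of statistics. Their procedure applies one threshold to all effects. An interaction thus pays for a search over all $d$ genes, although only the interactions of a few selected genes are examined.

Avoiding this cost is difficult, because genes are selected and interactions are tested on the same data. If a gene is selected through favorable noise, then every statistic correlated with it is biased. The existing approaches deal with this in different ways. Yekutieli [3] assumes independence. Lynch and Guo [4] and Ramdas et al. [5] allow arbitrary dependence, but compare interaction p-values with cutoffs of order at most $R/(dq)$, where $R$ is the number of discoveries. In [6, 7], the level is multiplied by the selected fraction of the $d$ families. The two-stage tests of Dai et al. [8] and Duan et al. [9] rely on asymptotic independence between the stages. The FDR theory in [9] also assumes weak correlation, and its power result concerns interactions of order $\sqrt{\log d/n}$. Heller et al. [10] condition on selection and control error within each selected family. Conditional calibration [11, 12] handles general dependence when an exact conditional distribution is available, which is not the case here. For censored data, Zhang et al. [13] recently obtained FDR control for variables and their groups in the Cox model. They use data splitting, bounded eigenvalues, and a sparse inverse information matrix. Correlation cannot simply be ignored, since even the Benjamini–Hochberg (BH) procedure [14] can exceed its level for Gaussian statistics [15, 16].

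In this article, we remove the correlation condition and the restriction to fixed $q$ from Theorem 2 of [1], keep its sparsity requirement, and remove $d$ from the detection boundary for interactions. This requires a new procedure, since that of [1] misses small interactions and can have FDR tending to one when $q$ grows. Our regularity conditions are compared with those of [1] in Section 3. The study goes beyond [3–9] by combining validity under arbitrary correlation with an optimal boundary that is free of $d$. It goes beyond [11, 12] by covering high-dimensional statistics that are only approximately sums of independent vectors. Under weak correlation, the procedure also recovers almost all discoveries of an oracle that knows the important genes and applies BH to their interactions at a slightly smaller level.

Section 2 presents the model, estimator, and testing procedure. Section 3 gives the results on FDR, power, and optimality, and Section 4 discusses limitations. All proofs are in the Appendix.

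## 2. Methodology

### 2.1. Notations

Let $[d]=\{1,\dots,d\}$, let $1(\cdot)$ be the indicator function, and set $0/0=0$. For vectors, absolute values, inequalities, and subtraction of a scalar are entry-wise. For a matrix, $|\cdot|_\infty$ is the largest absolute entry. The $j$-th unit vector is $e_j$. Let $N$ be a standard normal variable, independent of the data, with density $\varphi$. Put $G(t)=P(|N|\ge t)$ for all real $t$. The letter $c$ denotes a constant that may change from line to line, and $a\lesssim b$ means $a\le cb$.

### 2.2. Modeling and hierarchical FDR control

Let $T$ and $C$ be the log event and censoring times. For $X\in\mathbb R^d$ and $Z\in\mathbb R^q$, put $\Phi=(X^\top,Z^\top,(X\otimes Z)^\top)^\top$, which has dimension $p=d+(d+1)q$. The model is
$$T=\Phi^\top\theta_0+\varepsilon,\qquad E(\varepsilon\mid\Phi)=0.$$
Throughout, $L=\log p$ and $H=6\sqrt L$.

For $\mathcal A\subset[d]$, let $\mathcal B(\mathcal A)$ index the $q|\mathcal A|$ interactions of the genes in $\mathcal A$. Let $\mathcal S$ be the support of $\theta_0$. The nonzero main effects and interactions form the sets $\mathcal S_1=\mathcal S\cap[d]$ and $\mathcal S_2=\mathcal S\cap\mathcal B([d])$. The three sets have sizes $s$, $s_1$, and $s_2$. As in [1], the main effects of $Z$ are not tested.

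A hierarchical procedure reports $\widehat{\mathcal S}_1\subset[d]$ and $\widehat{\mathcal S}_2\subset\mathcal B(\widehat{\mathcal S}_1)$. For $l=1,2$, define
$$\mathrm{FDP}_l=\frac{|\widehat{\mathcal S}_l\setminus\mathcal S|}{|\widehat{\mathcal S}_l|},\qquad \mathrm{FDR}_l=E(\mathrm{FDP}_l),\qquad \mathrm{Power}_l=\frac{E|\widehat{\mathcal S}_l\cap\mathcal S|}{s_l}.$$
The overall FDP and FDR are defined in the same way from $\widehat{\mathcal S}_1\cup\widehat{\mathcal S}_2$. The overall FDR is the criterion of [1].

### 2.3. Debiased Lasso weighted least squares estimation

We observe $n$ iid triples $(y_i,\delta_i,\phi_i)$, where $y_i=\min(T_i,C_i)$, $\delta_i=1(T_i\le C_i)$, and $\phi_i^\top$ is the $i$-th row of the design matrix $\mathbf\Phi$. Let $Y_i(t)=1(y_i\ge t)$ and $Y=\sum_iY_i$. The Kaplan–Meier weights, multiplied by $n$, are
$$W_i=\delta_iW(y_i),\qquad W(t)=\prod_{l:\ \delta_l=0,\ y_l<t}\{1-1/Y(y_l)\}^{-1}.$$
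The Lasso and debiased estimators are
$$\widehat\theta=\arg\min_\theta\Big\{\frac1{2n}\sum_iW_i(y_i-\phi_i^\top\theta)^2+\lambda\|\theta\|_1\Big\},\qquad \widehat\theta^d_j=\widehat\theta_j+\frac1n\sum_iW_i\widehat g_{ji},$$
where $\widehat g_{ji}=\widehat m_j^\top\phi_i\,(y_i-\phi_i^\top\widehat\theta)$. With $\widetilde\Gamma=\mathbf\Phi^\top\mathbf\Phi/n$, the vector $\widehat m_j$ solves a program of the type introduced by Javanmard and Montanari [17]:
$$\min_m\ m^\top\widetilde\Gamma m\quad\text{subject to}\quad\|\widetilde\Gamma m-e_j\|_\infty\le\mu,\quad\|\mathbf\Phi m\|_\infty\le c_0\sqrt L.\tag{1}$$
We take $\lambda=\mu=c_0\sqrt{L/n}$ for a sufficiently large constant $c_0$. Unlike [1], we use the *unweighted* Gram matrix in (1). Then $\widehat m_j$ does not depend on the outcomes, and it need not converge to a population quantity.

Let $\widehat\tau_j(t)=Y(t)^{-1}\sum_iY_i(t)W_i\widehat g_{ji}$. Using a form of Stute's variance [18], define
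$$\widehat\Lambda_{jk}=\frac1n\sum_i\big\{W_i^2\widehat g_{ji}\widehat g_{ki}-(1-\delta_i)\widehat\tau_j(y_i)\widehat\tau_k(y_i)\big\},\qquad U_j=\frac{\sqrt n\,\widehat\theta^d_j}{\widehat\Lambda_{jj}^{1/2}}.$$
Let $\widehat\rho_{jk}$ be $\widehat\Lambda_{jk}/(\widehat\Lambda_{jj}\widehat\Lambda_{kk})^{1/2}$ truncated to $[-1,1]$. If (1) is infeasible or some $\widehat\Lambda_{jj}\le0$, nothing is rejected.

### 2.4. Hierarchical FDR control

Fix $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=\alpha<1$, and fix a small $\gamma\in(0,1)$. Choose a tolerance $\eta\in(0,\gamma/8]$, which may depend on $n$. Put $\alpha'=(1-\gamma)^3\alpha_2$, and define $z$ by $G(z)=\gamma$.

For $v\in\mathbb R^p$, let $\mathcal A(v)$ be the Benjamini–Yekutieli [19] selection of main effects. That is, define $t_r$ by $G(t_r)=\alpha_1r/(d\ell_d)$, where $\ell_d=\sum_{i\le d}1/i$. Take the largest $r\in[d]$ for which at least $r$ of $v_1,\dots,v_d$ are at least $t_r$, and select those genes. If there is no such $r$, select none. Write
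$$\mathcal A_x=\mathcal A(|U|-x),\qquad\mathcal C(v)=\mathcal B\{\mathcal A(v-\gamma)\}.$$
The set $\mathcal C(v)$ of candidate interactions increases with $v$.

Each interaction $k$ receives two scores. The first is
$$E_k^{(1)}=\frac1{|\mathcal C(|U|)|}\int_0^H1\{k\in\mathcal C(|U|-2h-\gamma)\}\,\cosh\{h(|U_k|-\eta)_+\}\,\frac{e^{-h^2/2}}{(1+h)^2}\,dh.\tag{2}$$
It averages likelihood ratios for the effect sizes $\pm h$ and divides by the number of candidates, rather than by $dq$. Weighting by such a likelihood ratio moves every statistic by at most about $h$, whatever the correlations are. The indicator guards against this move by requiring that the gene remain selected after a handicap of $2h$.

The second score imitates BH on the candidates. Let $r(v,v')$ be the largest integer $r\ge0$ such that at least $r$ indices $l\in\mathcal C(v)$ satisfy $|\mathcal C(v')|\,G(v_l)\le\alpha'r$. For $v\le v'$, put
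$$\Psi_k(u;v,v')=\frac{1\{k\in\mathcal C(v),\ |\mathcal C(v')|\,G(u)\le\alpha'r(v,v')\}}{r(v',v)}.$$
Let $w_k\in\mathbb R^p$ have entries $w_{kl}=3\eta+(|U_k|+z)|\widehat\rho_{kl}|$, and define
$$E_k^{(2)}=\frac{1-\gamma}{\alpha'}\,\Psi_k\big(|U_k|-2\eta;\ |U|-w_k,\ |U|+w_k\big).\tag{3}$$
The vector $w_k$ bounds how far the other statistics would typically move if $U_k$ were redrawn from its null distribution.

> **Algorithm 1: Hierarchical FDR control under arbitrary correlation**
>
> **Step 1.** Report the main effects $\widehat{\mathcal S}_1=\mathcal A_{2\eta}$.
>
> **Step 2.** Compute $E_k=\gamma E_k^{(1)}+(1-\gamma)E_k^{(2)}$ for each interaction $k$.
>
> **Step 3.** Find the largest $r\ge1$ such that at least $r$ of the scores satisfy $E_k\ge1/(\alpha_2r)$. Report these interactions as $\widehat{\mathcal S}_2$. If there is no such $r$, report none.

Both scores vanish outside $\mathcal B(\mathcal A_\gamma)\subset\mathcal B(\widehat{\mathcal S}_1)$, so the hierarchy always holds. Step 3 is the e-BH rule of Wang and Ramdas [20]. We use it with compound e-values, and the representation of BH by such values is known; see [21]. Redrawing one statistic along its correlation vector is an idea from conditional calibration [11, 12]. The handicap in (2) is related in spirit to selective inference by stability [22] and by local simultaneity [23].

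## 3. Asymptotic properties

All model quantities may depend on $n$, while $c_1,c_2>0$ are fixed.

**Condition 1.** $C\in(-\infty,\infty]$ is independent of $(\Phi,T)$. The function $K(t)=P(C>t)$ is continuous, and $K(T)\ge c_1$ almost surely.

**Condition 2.** Almost surely, $\|\Phi\|_\infty\le c_2$, $E(\varepsilon^2\mid\Phi)\ge c_1$, and $E\{\exp(\varepsilon^2/c_2)\mid\Phi\}\le2$.

**Condition 3.** $\Gamma=E(\Phi\Phi^\top)$ is invertible, and $a^\top\Gamma a\ge c_1\|a_{\mathcal S}\|_2^2$ whenever $\|a_{\mathcal S^c}\|_1\le3\|a_{\mathcal S}\|_1$. Also, $E\exp\{(e_j^\top\Gamma^{-1}\Phi)^2/c_2\}\le2$ for all $j$.

**Condition 4.** $d\ge n$ and $\kappa_n:=sL/\sqrt n+(L^7/n)^{1/4}\to0$.

Bounded covariates, the restricted eigenvalue condition, and the sparsity $s=o(\sqrt n/\log p)$ are as in [1]. For comparison, the general FDR theorem of [24] for uncensored data assumes $s=o(\sqrt n/\log^2p)$. We drop three assumptions of [1]: fixed $q$, the eigenvalue bounds on the score covariance, and the correlation condition.

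Some of our regularity conditions are stronger than those stated in [1]:

- Condition 1 replaces Stute's independence and moment conditions. Some follow-up requirement is unavoidable, since the law of $T$ beyond the support of $C$ is not identified.
- The error assumptions are made conditionally on $\Phi$.
- The last part of Condition 3 is added to make (1) feasible.
- The bound $L^7=o(n)$ is added to justify normal approximations far in the tail, which convergence in distribution alone does not provide.

The first result expands the debiased estimator as a sum of independent vectors.

**Theorem 1.** *Under Conditions 1–4, there are sets $\mathcal D_n$ with $P(\mathbf\Phi\in\mathcal D_n)\to1$ such that the following hold conditionally on $\mathbf\Phi$, uniformly over $\mathcal D_n$.*

*(a) There are a covariance matrix $\Lambda$ with $\Lambda_{jj}\asymp1$ and independent centered vectors $\xi_i$ with $\|\xi_i\|_\infty\lesssim L/\sqrt n$, such that $V=\sum_i\xi_i$ has covariances $\rho_{jk}=\Lambda_{jk}/(\Lambda_{jj}\Lambda_{kk})^{1/2}$ and*
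$$\max_j\big|\sqrt n(\widehat\theta_j^d-\theta_{0,j})/\Lambda_{jj}^{1/2}-V_j\big|=O_p(\kappa_n).$$

*(b) $|\widehat\Lambda-\Lambda|_\infty=O_p(\kappa_n/\sqrt L)$.*

Our main result follows. It assumes nothing about $\rho$ or the sizes of the effects, and $\theta_0$ itself need not obey the hierarchy.

**Theorem 2.** *Assume Conditions 1–4 and $\eta/\kappa_n\to\infty$; in particular, $\eta$ may be constant. Then Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\mathrm{FDR}_1\le\alpha_1,\qquad\limsup_{n\to\infty}\mathrm{FDR}_2\le\alpha_2,\qquad\limsup_{n\to\infty}\mathrm{FDR}\le\alpha.$$

The proof uses only the conclusions of Theorem 1 and the monotonicity of $\mathcal B(\cdot)$. Theorem 1 does not use the product form of $\Phi$. Hence Theorem 2 also covers gene-gene interactions. There, $\mathcal B(\mathcal A)$ consists of the pairs with both genes in $\mathcal A$ (strong hierarchy) or with at least one (weak hierarchy).

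Our conditions do not imply the correlation condition of [1]. That condition requires, for some $\varrho\in[0,1)$, that $o(p^{1+\varrho})$ pairs of statistics have non-negligible asymptotic correlation and that $O(p)$ pairs have correlation above $(1-\varrho)/(1+\varrho)$. For an example, split $X$ into independent blocks of odd size $D\asymp d^{2/5}$, each uniform on the sign vectors with sum $\pm1$. Take finitely many independent random signs for $Z$, standard normal errors, no censoring, and $s=o(D)$. The nontrivial blocks of $\Gamma$ are $(1+1/D)I-\mathbf{11}^\top/D$, with inverse $\frac D{D+1}(I+\mathbf{11}^\top)$. Thus $\|\Gamma^{-1}\Phi\|_\infty\le2$ and $a^\top\Gamma a\ge\|a\|_2^2-\|a\|_1^2/D$, so Conditions 1–3 hold. The asymptotic covariance in [1] is $\Gamma^{-1}$, which has order $p^{7/5}$ correlations equal to $1/2$. The first requirement forces $\varrho>2/5$, and the second then fails.

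We next consider power, computed conditionally on any sequence of designs in $\mathcal D_n$. Define the standardized effects and two boundaries by
$$\omega_j=\sqrt n\,\theta_{0,j}/\Lambda_{jj}^{1/2},\qquad a_1=\sqrt{2\log(d/s_1)},\qquad a_2=\sqrt{2\log(qs_1/s_2)}.$$

**Theorem 3.** *Assume the conditions of Theorem 2, $\eta\to0$, and $s_1\ge1$. Fix $b\in\mathbb R$.*

*(a) If $\min_{j\in\mathcal S_1}|\omega_j|\ge a_1+b$, then $\liminf\mathrm{Power}_1\ge P(N\le b)$.*

*(b) Suppose that $\emptyset\ne\mathcal S_2\subset\mathcal B(\mathcal S_1)$ and $\min_{j\in\mathcal S_1}|\omega_j|-a_1-2a_2\to\infty$. If $a_2\to\infty$ and $\min_{k\in\mathcal S_2}|\omega_k|\ge a_2+b$, then $\liminf\mathrm{Power}_2\ge P(N\le b)$. If $\min_{k\in\mathcal S_2}|\omega_k|-a_2\to\infty$, then $\mathrm{Power}_2\to1$, whether or not $a_2$ diverges.*

*(c) Suppose that:*

- *$s_1\to\infty$ and $\min_{j\in\mathcal S_1}|\omega_j|-a_1\to\infty$;*
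- *the empirical law of $\{|\omega_k|:k\in\mathcal B(\mathcal S_1)\}$ converges weakly to a law $\nu$ on $[0,\infty)$ with $\nu(\{0\})<1$;*
- *$\max_k|\{l:|\rho_{kl}|>\epsilon\}|=o(s_1)$ for every $\epsilon>0$.*

*Let $\mathcal O$ be the set rejected by BH at level $\alpha'$ from the p-values $\{G(|U_k|):k\in\mathcal B(\mathcal S_1)\}$. Then $|\mathcal O\setminus\widehat{\mathcal S}_2|/|\mathcal O|\to0$ in probability.*

Parts (a) and (b) hold under arbitrary correlation. When $q$ is fixed and $s_2\asymp s_1$, as in the simulations of [1], $a_2$ is bounded. Interactions of any order larger than $n^{-1/2}$ are then found with power tending to one, provided that the main effects exceed $a_1$ by a diverging margin.

Part (c) treats interactions of exact order $n^{-1/2}$. Its correlation assumption holds whenever $\rho$ has a bounded largest eigenvalue, and it allows an interaction to be strongly correlated with its own main effect. The oracle level $\alpha'$ can be made arbitrarily close to $\alpha$ by taking $\alpha_1$ and $\gamma$ small.

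The next result shows that both boundaries are sharp. It is a regression version of the lower bound that Abraham, Castillo and Roquain [25] prove for unstructured sequences.

**Theorem 4.** *Let $X$ and $Z$ consist of independent uniform signs, let $\varepsilon$ be independent standard normal, and let $C=\infty$. Let $\mathcal I$ be $[d]$ (layer $l=1$) or $\mathcal B(\mathcal S_1)$ for a given $\mathcal S_1$ (layer $l=2$). Fix the coefficients outside $\mathcal I$, and suppose that $s'\to\infty$ and $s'/|\mathcal I|\to0$. Consider any procedure, even one that knows the fixed coefficients. There is a choice of $(1+o(1))s'$ nonzero coefficients in $\mathcal I$, all equal to $\{\sqrt{2\log(|\mathcal I|/s')}+b\}/\sqrt n$, for which*
$$\mathrm{Power}_l\le P(N\le b)+\mathrm{FDR}_l+o(1).$$

In this model $|\omega_j|\ge\sqrt n|\theta_{0,j}|$. Theorems 3 and 4 therefore match up to the FDR level, which may be arbitrarily small.

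For comparison, the procedure of [1] rejects a main effect when $|U_j|\ge t_0$, and one of its interactions when also $|U_k|\ge t_0$. Let $R(t)$ count the rejections at threshold $t$. Then $t_0$ is the infimum of the $t\in[0,\sqrt{2L-2\log L}]$ with
$$dG(t)\{1+qG(t)\}\le\alpha\{R(t)\vee1\},$$
and $t_0=\sqrt{2L}$ if there is no such $t$.

**Proposition 1.** *The procedure of [1] has the following properties.*

*(a) If $s\ge1$ and its FDP is at most $1/2$, then $G(t_0)\le2s/d$.*

*(b) Let $q=d$, and let the $U_j$ be independent normal variables with unit variance. If $\lceil d^{1/4}\rceil$ main effect statistics have mean $\log d$ and all other means are zero, then its FDR tends to one.*

Under Condition 4, the bound in (a) gives $t_0\ge(1-o(1))\sqrt{\log d}$. So, unless most of its discoveries are false, that procedure misses interactions of size $o(\sqrt{\log d/n})$.

## 4. Discussion

We have shown that the hierarchy can reduce the multiplicity of interaction testing from $dq$ to $qs_1$, under arbitrary correlation and with the full sample used at both stages. Lemma 2 in the Appendix is not specific to the AFT model, and it applies to other estimators with an expansion like that in Theorem 1.

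Several questions remain. The margin $2a_2$ in Theorem 3(b) is of smaller order than $a_1$ when $\log(qs_1/s_2)=o(\log d)$, but we do not claim that it is necessary. Covariate-dependent censoring and unbounded censoring weights are not covered. The guarantees are asymptotic, and we have not studied finite-sample performance, where the handicap in (2) may be conservative.

## Appendix

### Appendix A: Proof of Theorem 1

Let $\mathcal D_n$ be the set of designs for which $|\widetilde\Gamma-\Gamma|_\infty\le c\sqrt{L/n}$ and every $\Gamma^{-1}e_j$ is feasible in (1) with objective at most $c$. For large $c$ and $c_0$, Conditions 2–4, Bernstein's inequality, sub-Gaussian tail bounds, and a union bound give $P(\mathbf\Phi\in\mathcal D_n)\to1$. In the rest of Appendices A–C, probabilities are conditional on a design in $\mathcal D_n$, and all bounds are uniform over $\mathcal D_n$.

We use the following inequality [26, Lemma 2.1]. If a martingale $M$ starts at zero, has jumps bounded by $a$, and has predictable variation at most $v$, then
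$$P(\sup_t|M(t)|\ge x)\le2\exp[-x^2/\{2(v+ax)\}].\tag{A.1}$$

Put $A=-\log K$, $J_i(t)=1(y_i\le t,\delta_i=0)$, and $M_i(t)=J_i(t)-\int_{-\infty}^tY_i\,dA$. The $M_i$ are orthogonal martingales for the filtration that contains all $T_i$ from the start. Almost surely no censored $y_i$ ties with another observation, and $\int1(Y\ge1)\,dA\le\log(1/c_1)$.

An *array* $g=(g_i)$ consists of variables $g_i=g_i(T_i)$, where the functions may depend on the design. Let $\overline Y=EY$, and define
$$Q_g(t)=\frac{\sum_iE\{g_iY_i(t)\}}{\overline Y(t)},\qquad\zeta_i(g)=g_i-\int\frac{g_i-Q_g}K\,dM_i,\qquad\widehat\tau_g(t)=\frac{\sum_iY_i(t)W_ig_i}{Y(t)}.$$
The next lemma is a uniform version of the classical expansion of Kaplan–Meier sums [18, 27].

**Lemma 1.** *We have $\max_iW_i=O_p(1)$ and $\sum_i\{W_i-\delta_i/K(y_i)\}^2=O_p(L^2)$. Uniformly over any $4p^2$ arrays bounded by $B$,*
$$\sum_i\{\widehat\tau_g(y_i)-Q_g(y_i)/K(y_i)\}^2=O_p(B^2L^2),\qquad\sum_iW_ig_i=\sum_i\zeta_i(g)+O_p(BL).$$

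*Proof.* Consider only times with $Y(t)\ge1$, and let $e(t)=\min\{1,\sqrt{L/Y(t)}\}$. The $r$-th largest $y_i$ has $Y(y_i)\ge r$. Hence
$$\sum_iY_i(t)e(y_i)\le2Y(t)e(t),\qquad\sum_ie(y_i)^2\lesssim L^2.\tag{A.2}$$

*Step 1: the weights.* Let $\widehat A(t)=\sum_i\int_{(-\infty,t)}dJ_i/Y$. Distinct censoring times have distinct risk set sizes, so
$$0\le\log W(t)-\widehat A(t)\le\sum_{r>Y(t)}\frac1{r(r-1)}=\frac1{Y(t)}.$$
Since $E\widehat A(\infty)\le\log(1/c_1)$, it follows that $\sup_tW(t)=O_p(1)$.

For each power of two $r\in[L/2,n]$, apply (A.1) to $\sum_i\int1(Y\ge r)\,dM_i/Y$. Its jumps and predictable variation are $O(1/r)$. With probability tending to one, this gives $|\widehat A(t)-A(t)|\lesssim e(t)$ whenever $Y(t)\ge L$. When $Y(t)<L$, we have $e(t)=1$. Therefore
$$\sup_t|W(t)-1/K(t)|/e(t)=O_p(1).\tag{A.3}$$
With (A.2), this proves the first two claims.

*Step 2: risk set averages.* Let $(y_i,f_i)$ be independent pairs with $|f_i|\le B$. With probability $1-O(p^{-3})$,
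$$\Big|\sum_i[f_iY_i(t)-E\{f_iY_i(t)\}]\Big|\lesssim B\big\{(\overline Y(t)L)^{1/2}+L\big\}\quad\text{for all }t.\tag{A.4}$$
To see this, treat positive and negative parts separately, so that $f_i\ge0$. The quantiles of the measure $\sum_iP(y_i\in\cdot)$ give $O(n)$ open or closed half-lines. Every $[t,\infty)$ lies between two of them whose measures differ by at most one. Bernstein's inequality on these half-lines, together with monotonicity, yields (A.4).

Taking $f_i=1$ shows that $\overline Y\lesssim Y+L$. Hence the right side of (A.4) is $O(BYe)$ when $Y\ge L$. Next take $f_i=g_i$ and $f_i=\delta_ig_i/K(y_i)$, for which the expected sums are $\overline YQ_g$ and $\overline YQ_g/K$. Writing $\bar g=\sum_iY_ig_i/Y$, we obtain
$$|\bar g-Q_g|\lesssim Be,\qquad\Big|\frac1Y\sum_i\frac{Y_i\delta_ig_i}{K(y_i)}-\frac{Q_g}K\Big|\lesssim Be.\tag{A.5}$$
These bounds are trivial when $Y<L$. By (A.2), (A.3), and (A.5), $|\widehat\tau_g-Q_g/K|=O_p(B)\,e$ uniformly. The third claim now follows from (A.2).

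*Step 3: the expansion.* The $W_i$ arise by redistribution to the right [28]. All subjects start with weight one, and a censored subject passes its weight equally to the others at risk. Just before time $t$, each subject at risk has weight $W(t)$.

Put $W^+=WY/\max(Y-1,1)$. If subject $i$ is censored at a time with $Y\ge2$, the weighted sum of the array changes by $-W^+(g_i-\bar g)$. At most one censoring has $Y=1$, and it changes the sum by $O_p(B)$. Since $\sum_iY_i(g_i-\bar g)=0$, we may replace $dJ_i$ by $dM_i$ when adding up these changes. Thus
$$\sum_iW_ig_i-\sum_i\zeta_i(g)=-\sum_i\int D_i\,dM_i+O_p(B),\qquad D_i=W^+(g_i-\bar g)-\frac{g_i-Q_g}K.$$
The $D_i$ are predictable, and $|W^+-W|\le2We$. By (A.3) and (A.5), a large constant $c$ makes $|D_i|\le cBe$ hold for all $i$, times, and arrays, with probability as close to one as desired. Truncate $D_i$ at this level. The resulting martingale has jumps $O(B)$ and predictable variation at most $c^2B^2\int Ye^2\,dA\lesssim B^2L$. By (A.1), it is $O(BL)$ with probability $1-O(p^{-3})$. A union bound over the arrays finishes the proof. ∎

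*Proof of Theorem 1(a).* We have $E\zeta_i(g)=Eg_i$ and $|\zeta_i(g)|\lesssim B$. The martingale isometry and the definition of $Q_g$ give
$$\sum_iE\{\zeta_i(g)\zeta_i(g')\}=\sum_iE\Big\{g_ig_i'+\int\frac{g_ig_i'-Q_gQ_{g'}}{K^2}Y_i\,dA\Big\}=\sum_iE\frac{\delta_ig_ig_i'-(1-\delta_i)Q_g(y_i)Q_{g'}(y_i)}{K(y_i)^2}.\tag{A.6}$$
The last step uses $E(\int Y_iK^{-2}dA\mid T_i)=1/K(T_i)-1$. In particular, $\sum_iE\zeta_i(g)^2\le\sum_iEg_i^2/c_1$.

Consider at most $4p^2$ arrays with $B\lesssim L$ and $\sum_iEg_i^2\lesssim n$. By Lemma 1 and Bernstein's inequality, with probability tending to one they all satisfy
$$\Big|\frac1n\sum_i(W_ig_i-Eg_i)\Big|\le c\sqrt{L/n}.\tag{A.7}$$
Here $c$ depends only on $c_1$ and the bound on $n^{-1}\sum_iEg_i^2$.

Let $\psi_{ji}=\widehat m_j^\top\phi_i$. Then $|\psi_{ji}|\le c_0\sqrt L$ and $n^{-1}\sum_i\psi_{ji}^2\asymp1$. The upper bound holds by the definition of $\mathcal D_n$, and the lower bound follows from $n^{-1}\sum_i\psi_{ji}\phi_{ij}\ge1-\mu$.

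Let $\varepsilon_i^\circ$ be $\varepsilon_i1(|\varepsilon_i|\le c\sqrt L)$ minus its mean. For large $c$, we have $\operatorname{var}(\varepsilon_i^\circ)\asymp1$, and $\max_i|\varepsilon_i^\circ-\varepsilon_i|\le p^{-3}$ with probability tending to one.

Put $\widehat\Gamma=n^{-1}\sum_iW_i\phi_i\phi_i^\top$. Apply (A.7) to the arrays $\phi_{ik}\phi_{il}$, $\psi_{ji}\phi_{ik}$, and $\phi_{ik}\varepsilon_i^\circ$. For large $c_0$, with probability tending to one,
$$|\widehat\Gamma-\Gamma|_\infty\lesssim\sqrt{L/n},\qquad\max_j\|\widehat\Gamma\widehat m_j-e_j\|_\infty\lesssim\sqrt{L/n},\qquad\Big\|\frac1n\sum_iW_i\phi_i\varepsilon_i\Big\|_\infty\le\frac\lambda2.$$

Write $u=\widehat\theta-\theta_0$, and note that $W_iy_i=W_iT_i$. Comparing the Lasso objective at $\widehat\theta$ and $\theta_0$ gives
$$u^\top\widehat\Gamma u+\lambda\|u_{\mathcal S^c}\|_1\le3\lambda\|u_{\mathcal S}\|_1.$$
By Condition 3, $u^\top\widehat\Gamma u\ge(c_1-16s|\widehat\Gamma-\Gamma|_\infty)\|u_{\mathcal S}\|_2^2\ge c_1\|u_{\mathcal S}\|_2^2/2$. Hence $\|u\|_1\le24\lambda s/c_1$.

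With $g_{ji}=\psi_{ji}\varepsilon_i^\circ$, Lemma 1 now gives, uniformly in $j$,
$$\sqrt n(\widehat\theta_j^d-\theta_{0,j})=\frac1{\sqrt n}\sum_iW_i\psi_{ji}\varepsilon_i-\sqrt n(\widehat\Gamma\widehat m_j-e_j)^\top u=\frac1{\sqrt n}\sum_i\zeta_i(g_j)+O_p\Big(\frac{L^2+sL}{\sqrt n}\Big).$$
Set $\Lambda_{jk}=n^{-1}\sum_iE\{\zeta_i(g_j)\zeta_i(g_k)\}$ and $\xi_{ij}=\zeta_i(g_j)/(n\Lambda_{jj})^{1/2}$. Since $E\{\zeta_i(g_j)\mid T_i\}=g_{ji}$, the value $\Lambda_{jj}$ lies between $n^{-1}\sum_iEg_{ji}^2\asymp1$ and $1/c_1$ times this quantity. This proves (a). ∎

*Proof of Theorem 1(b).* Let $\|x\|_n^2=n^{-1}\sum_ix_i^2$. When $\delta_i=1$, we have $|\widehat g_{ji}-g_{ji}|\le|\psi_{ji}|(c_2\|u\|_1+p^{-3})$. So the vector with entries $W_i(\widehat g_{ji}-g_{ji})$ has norm $O_p(s\sqrt{L/n}+p^{-3})$.

Order the subjects by decreasing $y_i$. At the censored times, the values of $\widehat\tau_j-\widehat\tau_{g_j}$ are distinct running averages of that vector. Hardy's inequality, $\sum_r(r^{-1}\sum_{i\le r}x_i)^2\le4\sum_ix_i^2$, gives the same bound for them.

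By Lemma 1, the vectors with entries $W_i\widehat g_{ji}$ and $(1-\delta_i)\widehat\tau_j(y_i)$ are therefore within $O_p(s\sqrt{L/n}+L^2/\sqrt n)$ of those with entries
$$\delta_ig_{ji}/K(y_i)\qquad\text{and}\qquad(1-\delta_i)Q_{g_j}(y_i)/K(y_i).$$
These last entries are independent over $i$ and are $O(L)$. By (A.6), both vectors have bounded expected squared norms. By Hoeffding's inequality, their inner products are uniformly within $O_p(L^{5/2}/\sqrt n)$ of their expectations. Using (A.6) again,
$$|\widehat\Lambda-\Lambda|_\infty=O_p\big(s\sqrt{L/n}+L^{5/2}/\sqrt n\big)=O_p(\kappa_n/\sqrt L).\qquad∎$$

### Appendix B: Proof of Theorem 2

Let $\rho_k$ be the $k$-th column of $\rho$. If $V$ were Gaussian, weighting its law by $e^{hV_k-h^2/2}$ would translate it by $h\rho_k$. This is the Cameron–Martin formula. The next lemma extends it to the sum in Theorem 1. It requires no smoothness, and its additive error is small enough to be summed over all hypotheses.

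**Lemma 2.** *Let $\eta/\kappa_n\to\infty$. There is a sequence $\epsilon_n\to0$ such that the following hold for large $n$, all $k$, and all measurable $f,f^*,\chi$ with values in $[0,1]$.*

*(a) Let $|h|\le H$. If $f(x)\le f^*(y)$ whenever $\|x-y-h\rho_k\|_\infty\le\eta$, then*
$$E\{f(V)e^{hV_k-h^2/2}\}\le(1+\epsilon_n)Ef^*(V)+p^{-3}.$$

*(b) Let $0<z\le H/2$. Suppose that $f(x)\le\chi(u,y)$ whenever $|u-x_k|\le\eta$ and $|y_l-x_l|\le\eta+(|x_k|+z)|\rho_{kl}|$ for all $l$. Then*
$$\{1-G(z)\}Ef(V)\le(1+\epsilon_n)E\chi(N,V)+p^{-3}.$$

*Proof.* Let $B\asymp L/\sqrt n$ bound all $|\xi_{il}|$, and note that $H^3B\to0$. Since $\sum_iE\xi_{ik}^2=1$, Taylor expansion gives
$$Ee^{hV_k-h^2/2}\le e^{cH^3B}=1+o(1)\qquad(|h|\le H).\tag{A.8}$$
Taking $h=\pm H/2$ yields $P(|V_k|>H/2)\le p^{-4}$ for large $n$.

Let $\Pi_i=e^{h\xi_{ik}}/Ee^{h\xi_{ik}}$ and $\pi=4HB$. Then $|\Pi_i-1|\le\pi<1$. So $1+(\Pi_i-1)/\pi$ is a probability density with respect to the law of $\xi_i$, and it is at most 2.

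Independently over $i$, let $\xi_i^h=\xi_i$ with probability $1-\pi$. Otherwise draw $\xi_i^h$ afresh from this density. Then $\xi_i^h$ has density $\Pi_i$. Consequently, $V^h=\sum_i\xi_i^h$ satisfies, for every $F\ge0$,
$$E\{F(V)e^{hV_k-h^2/2}\}=E(e^{hV_k-h^2/2})\,EF(V^h)\le\{1+o(1)\}EF(V^h).\tag{A.9}$$

The differences $\xi_{il}^h-\xi_{il}$ are independent over $i$, are bounded by $2B$, and satisfy
$$E(\xi_{il}^h-\xi_{il})^2\le6\pi E\xi_{il}^2,\qquad E(\xi_{il}^h-\xi_{il})=E(\xi_{il}\Pi_i)=hE(\xi_{il}\xi_{ik})+O(H^2B\,E\xi_{ik}^2).$$
Their sum thus has variance at most $6\pi$ and mean $h\rho_{kl}+O(H^2B)$. By Bernstein's inequality and a union bound over $l$, with probability at least $1-p^{-4}$,
$$\|V^h-V-h\rho_k\|_\infty\le\Delta_n:=c(\sqrt{\pi L}+BL+H^2B)\lesssim(L^5/n)^{1/4}.\tag{A.10}$$
We have $H\Delta_n\lesssim\kappa_n\to0$, and $\Delta_n\le\eta$ for large $n$. Part (a) follows from (A.9) and (A.10).

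For (b), define
$$F_h(x)=f(x)\varphi(x_k)1(|x_k|\le H/2,\ |x_k-h|\le z).$$
Since $\varphi(x_k)e^{hx_k-h^2/2}=\varphi(x_k-h)$,
$$\{1-G(z)\}E\{f(V)1(|V_k|\le H/2)\}=\int_{-H}^HE\{F_h(V)e^{hV_k-h^2/2}\}\,dh.$$
Suppose that (A.10) holds and $F_h(V^h)>0$. Then $|h|\le|V_k^h|+z$, so the hypothesis applies with $x=V^h$, $y=V$, and $u=V_k+h$. Also $\varphi(x_k)\le e^{H\Delta_n}\varphi(u)$. By (A.9), the integral is at most
$$\{1+o(1)\}\Big[E\int\chi(V_k+h,V)\varphi(V_k+h)\,dh+2Hp^{-4}\Big].$$
The substitution $u=V_k+h$ shows that the expectation equals $E\chi(N,V)$. Adding $P(|V_k|>H/2)$ proves (b). ∎

Take $z=H/2$, $f(x)=1(|x_k|\ge t+\eta)$, and $\chi(u,y)=1(|u|\ge t)$ in (b). This gives, uniformly in $k$ and $t$,
$$P(|V_k|\ge t+\eta)\le\{1+o(1)\}G(t)+2p^{-3}.\tag{A.11}$$

*Proof of Theorem 2.* Put $U^*=\omega+V$. By Theorem 1, $|U_j-U_j^*|\le O_p(\kappa_n)(1+|U_j^*|/H)$ uniformly in $j$. Hence the following hold on an event $\mathcal G$ with probability tending to one:

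- $\|V\|_\infty\le H/2$ and $2H|\widehat\rho-\rho|_\infty\le\eta/2$;
- $|U_j-U_j^*|\le\eta/2$ whenever $|U_j^*|\le6H$;
- $|U_j|>5H$ whenever $|U_j^*|>6H$.

Every positive p-value cutoff used in $\mathcal A(\cdot)$ or $r(\cdot,\cdot)$ exceeds $G(H)$. Thus a coordinate above $5H$ passes every such cutoff even after a shift of $3H$. Replacing $U_j$ by $U_j^*$ in the last case therefore changes neither $\mathcal A_x$ for $0\le x\le3H$, nor $E_k$ when $|U_k|\le H$. The latter covers all null $k$. For these quantities we may assume that $\|U-U^*\|_\infty\le\eta/2$ on $\mathcal G$.

*Step 1: main effects.* We use the argument of [19]. Let $x\in[2\eta,\gamma]$. For a null gene $j$, let $r_j$ be the least $r\in[d]$ with $|V_j|\ge t_r+x-\eta$, and let $r_j=\infty$ if there is none. Put $\Theta_x=\sum_{j\in[d]\setminus\mathcal S}1/r_j$. On $\mathcal G$,
$$|\{j\in[d]\setminus\mathcal S:|U_j|-x\ge t_r\}|\le r\Theta_x\quad\text{for all }r\in[d].\tag{A.12}$$
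By (A.11) and the inequality $G(t+u)\le e^{-tu}G(t)$ for $t,u\ge0$,
$$P(r_j\le r)\le\{e^{-(x-2\eta)t_d}+o(1)\}\frac{\alpha_1r}{d\ell_d}.$$
Also,
$$E(1/r_j)=\sum_{r<d}\frac{P(r_j\le r)}{r(r+1)}+\frac{P(r_j\le d)}d.$$
Hence $E\Theta_x\le\alpha_1e^{-(x-2\eta)t_d}+o(1)$. By (A.12), $\mathrm{FDP}_1\le\Theta_{2\eta}$ on $\mathcal G$, which proves the first claim. Since $t_d\to\infty$ and $\eta\le\gamma/8$, we also have
$$\Theta_{\gamma/2}=o_p(1).\tag{A.13}$$

*Step 2: the first score.* For $x\in\mathbb R^p$, write $\mathcal C_t(x)=\mathcal C(|\omega+x|-t)$. Define
$$f_{k,h}(x)=\frac{1\{k\in\mathcal C_{2h+\gamma-\eta}(x)\}}{|\mathcal C_\eta(x)|},\qquad f^*_{k,h}(y)=\frac{1\{k\in\mathcal C_{h+2\eta}(y)\}}{|\mathcal C_{h+2\eta}(y)|}.$$
For a null interaction $k$, on $\mathcal G$,
$$E_k^{(1)}\le\int_0^Hf_{k,h}(V)\cosh(hV_k)e^{-h^2/2}(1+h)^{-2}\,dh.$$
If $\|x-y\|_\infty\le h+\eta$, then $\gamma\ge4\eta$ gives
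$$\mathcal C_{2h+\gamma-\eta}(x)\subset\mathcal C_{h+2\eta}(y)\subset\mathcal C_\eta(x),$$
and so $f_{k,h}(x)\le f^*_{k,h}(y)$. Because $\|\rho_k\|_\infty=1$, Lemma 2(a) applies with both $h$ and $-h$. Moreover, $\sum_kf_{k,h}^*\le1$ and $\int_0^H(1+h)^{-2}dh\le1$. Summing over the null interactions gives
$$\sum_{k\notin\mathcal S}E\{E_k^{(1)}1(\mathcal G)\}\le1+\epsilon_n+p^{-2}.\tag{A.14}$$

*Step 3: the second score.* The integer $r(v,v')$ is nondecreasing in $v$ and nonincreasing in $v'$. If the indicator in $\Psi_k$ is one, then $1\le r(v,v')\le r(v',v)$. Thus $\Psi_k\in[0,1]$, and $\Psi_k$ does not decrease when $u$ increases or the box $[v,v']$ shrinks.

For a null $k$, let $w(x)$ have entries $\eta+(|x_k|+z)|\rho_{kl}|$. Put
$$f_k(x)=\Psi_k\big(|x_k|-\eta;\ |\omega+x|-w(x),\ |\omega+x|+w(x)\big),\qquad\chi_k(u,y)=\Psi_k\big(|u|;\ |\omega+y|,\ |\omega+y|\big).$$
By monotonicity, these functions satisfy the hypothesis of Lemma 2(b). On $\mathcal G$ we have $w_k\ge w(V)+\eta$ and $|U_k|-2\eta\le|V_k|-\eta$. Therefore $\alpha'E_k^{(2)}\le\{1-G(z)\}f_k(V)$ on $\mathcal G$.

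For fixed $y$, put $v=|\omega+y|$. Since $G(|N|)$ is uniform,
$$\sum_kE\chi_k(N,y)\le\sum_{k\in\mathcal C(v)}\frac{\alpha'r(v,v)}{|\mathcal C(v)|\,r(v,v)}\le\alpha'.$$
As $N$ is independent of $V$, Lemma 2(b) yields
$$\sum_{k\notin\mathcal S}E\{E_k^{(2)}1(\mathcal G)\}\le1+\epsilon_n+p^{-2}/\alpha'.\tag{A.15}$$

*Step 4: conclusion.* Every reported interaction satisfies $1/|\widehat{\mathcal S}_2|\le\alpha_2E_k$. Hence $\mathrm{FDP}_2\le\alpha_2\sum_{k\notin\mathcal S}E_k$. By (A.14) and (A.15), $\mathrm{FDR}_2\le\alpha_2+o(1)+P(\mathcal G^c)$. The overall FDP is at most $\mathrm{FDP}_1+\mathrm{FDP}_2$. Averaging over the design completes the proof. ∎

### Appendix C: Proof of Theorem 3

We work on $\mathcal G$. By the Berry–Esseen theorem, the distribution functions of the $V_j$ converge to that of $N$, uniformly in $j$.

*Proof of (a).* Fix $\epsilon\in(0,1)$, and put $t=t_{\lceil\epsilon s_1\rceil}$. Condition 4 gives $s_1\le\sqrt d$ for large $n$, so $a_1^2\ge\log d$. Since $G(t)\le e^{-t^2/2}$,
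$$t\le\sqrt{2\log\{d\ell_d/(\alpha_1\epsilon s_1)\}}=a_1+o(1).$$
The set $I_x=\{j\in\mathcal S_1:|U_j|\ge t+x\}$ is contained in $\mathcal A_x$ whenever $|I_x|\ge\epsilon s_1$. Therefore
$$\mathrm{Power}_1\ge E|I_{2\eta}|/s_1-\epsilon\ge P(N\le b)-\epsilon-o(1),$$
and (a) follows. ∎

The same argument with $\epsilon=1/2$, combined with Markov's inequality, shows that
$$\min_{j\in\mathcal S_1}P(j\in\mathcal A_{x_n})\to1\quad\text{if }0\le x_n\le3H\text{ and }\min_{j\in\mathcal S_1}|\omega_j|-a_1-x_n\to\infty.\tag{A.16}$$

*Proof of (b).* By (A.12), $|\mathcal A_\gamma|\le s_1+|\mathcal A_\gamma|\Theta_{\gamma/2}$. By (A.13), it follows that $|\mathcal C(|U|)|\le2qs_1$ with probability tending to one. For a constant $x>0$, let
$$I=\{k\in\mathcal S_2\cap\mathcal B(\mathcal A_{2a_2+4+2\gamma}):|U_k|\ge a_2+x+\eta\}.$$
Restrict the integral in (2) to $h\in[a_2+1,a_2+2]\subset[0,H]$. On this interval,
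$$h(a_2+x)-h^2/2\ge a_2^2/2-2+(a_2+1)x.$$
Since $e^{a_2^2/2}=qs_1/s_2$, every $k\in I$ satisfies
$$E_k\ge\frac{\gamma\,e^{(a_2+1)x-2}}{4(a_2+3)^2s_2}.$$

Fix $\epsilon>0$. If $a_2\to\infty$, this bound eventually exceeds $1/(\alpha_2\epsilon s_2)$ for any $x>0$. If $x$ is a large enough constant, it does so for all $a_2\ge0$. In both cases $I\subset\widehat{\mathcal S}_2$ whenever $|I|\ge\epsilon s_2$, and so
$$\mathrm{Power}_2\ge E|I|/s_2-\epsilon-o(1).$$
By (A.16), $E|I|/s_2\ge P(N\le b-x)-o(1)$ under the first signal assumption, and we let $x\downarrow0$. Under the second, $E|I|/s_2\to1$. Letting $\epsilon\downarrow0$ proves both claims. ∎

*Proof of (c).* Let $m=qs_1$ and $F(t)=\int P(|u+N|\ge t)\,\nu(du)$. We first show that
$$\sup_t\Big|\frac1m\sum_{k\in\mathcal B(\mathcal S_1)}1(|U_k|\ge t)-F(t)\Big|=o_p(1).\tag{A.17}$$
With $U^*$ in place of $U$ and $t$ fixed, the average has mean $F(t)+o(1)$. All but $o(m^2)$ pairs have correlation $o(1)$, so its variance tends to zero by the bivariate central limit theorem. Monotonicity and continuity of $F$ give uniformity in $t$. Since $\eta\to0$, (A.17) follows.

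The law with tail function $F$ has likelihood ratio $\int\cosh(ut)e^{-u^2/2}\nu(du)$ with respect to that of $|N|$. This ratio increases strictly to infinity. Hence $F/G$ increases strictly from 1 to $\infty$ on $[0,\infty)$, and there is a unique $t_*>0$ with $G(t_*)=\alpha'F(t_*)$. Put $x_*=F(t_*)\in(0,1)$. Then
$$F\{G^{-1}(\alpha'x)\}-x\ \text{ is positive on }(0,x_*)\text{ and negative on }(x_*,1/\alpha').\tag{A.18}$$
By (A.17) and (A.18), the oracle threshold tends to $t_*$ and $|\mathcal O|/m\to x_*$, both in probability.

Fix a large $u_0$, a small $\beta>0$, and $\epsilon\in(0,\gamma/2)$. The statements below are uniform over the interactions $k$ with $|U_k|\le u_0$. All entries of $w_k$ are at most $u_0+z+1$, and all but $o(s_1)$ of them are at most $\epsilon$. With $\mathcal A^\circ=\mathcal A_{u_0+z+1+\gamma}$, we have
$$\mathcal A^\circ\subset\mathcal A(|U|-w_k-\gamma)\subset\mathcal A(|U|+w_k-\gamma).$$
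By (A.16), the first set contains all but $o_p(s_1)$ elements of $\mathcal S_1$. By (A.12), the size $r$ of the last set satisfies $r\le s_1+o(s_1)+r\Theta_{\gamma/2}$. So, by (A.13), both sets $\mathcal C(|U|\pm w_k)$ differ from $\mathcal B(\mathcal S_1)$ in $o_p(m)$ elements.

Write $r_k^\pm=r(|U|\pm w_k,|U|\mp w_k)$. Consider the count in the definition of $r_k^\pm$ at $r=xm$, divided by $m$. By (A.17), it lies between
$$F\{G^{-1}(\alpha'x)+2\epsilon\}-o_p(1)\qquad\text{and}\qquad F\{G^{-1}(\alpha'x)-2\epsilon\}+o_p(1),$$
uniformly for $x$ in compact subsets of $(0,1/\alpha')$. It never exceeds $1+o_p(1)$. By (A.18), if $\epsilon$ is small enough given $\beta$, then all $r_k^\pm/m$ lie in $[x_*-\beta,x_*+\beta]$ with probability tending to one.

Define $t^\beta$ by $G(t^\beta)=\alpha'(x_*-2\beta)$, and let
$$I=\{k\in\mathcal B(\mathcal S_1\cap\mathcal A^\circ):t^\beta\le|U_k|\le u_0\}.$$
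With probability tending to one, the indicator in (3) equals one for every $k\in I$. Then
$$E_k\ge\frac{(1-\gamma)^2}{\alpha'(x_*+\beta)m}=\frac1{\alpha_2(1-\gamma)(x_*+\beta)m}.$$
Also $|I|/m\to F(t^\beta)-F(u_0)$ in probability. This limit exceeds $(1-\gamma)(x_*+\beta)$ for small $\beta$ and large $u_0$. Hence $I\subset\widehat{\mathcal S}_2$ with probability tending to one, and
$$|\mathcal O\setminus\widehat{\mathcal S}_2|/m\le F(t_*)-F(t^\beta)+F(u_0)+o_p(1).$$
Let $\beta\downarrow0$ and $u_0\to\infty$. ∎

### Appendix D: Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Put $\pi=s'/|\mathcal I|$, $a=\sqrt{2\log(1/\pi)}$, and $u=a+b$. Let the coefficients in $\mathcal I$ be independent, equal to $u/\sqrt n$ with probability $\pi$ and zero otherwise. Fix $x>0$ and $D>2$. Let $\widehat{\mathcal S}'=\widehat{\mathcal S}_l$ if $|\widehat{\mathcal S}_l|\le Ds'$, and let $\widehat{\mathcal S}'=\emptyset$ otherwise.

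Each design column has squared norm $n$. Given the design and the other coefficients, the likelihood ratio of $\theta_{0,k}=u/\sqrt n$ against zero is $e^{uN_k-u^2/2}$, where $N_k$ is normal with mean $\sqrt n\theta_{0,k}$ and variance one. On $\{N_k\le a-x\}$, this ratio is at most $e^{-ux}/\pi$. Thus
$$P(k\in\widehat{\mathcal S}'\mid\theta_{0,k}\ne0)\le P(N\le b+x)+\frac{e^{-ux}}\pi P(k\in\widehat{\mathcal S}'\mid\theta_{0,k}=0).$$
Multiply by $\pi$, sum over $k\in\mathcal I$, and use $|\widehat{\mathcal S}'|\le Ds'$. This gives
$$E|\widehat{\mathcal S}'\cap\mathcal S|\le s'\big\{P(N\le b+x)+De^{-ux}/(1-\pi)\big\}.$$

With probability tending to one, $|s_l/s'-1|\le(s')^{-1/4}$. On this event, $|\widehat{\mathcal S}_l|>Ds'$ implies $\mathrm{FDP}_l\ge1-2/D$. Therefore, on the same event,
$$|\widehat{\mathcal S}_l\cap\mathcal S|/s_l-\mathrm{FDP}_l\le|\widehat{\mathcal S}'\cap\mathcal S|/s_l+2/D.$$
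So the prior average of $\mathrm{Power}_l-\mathrm{FDR}_l$ over such coefficient vectors is at most $P(N\le b+x)+2/D+o(1)$. Since $x$ and $D$ are arbitrary, it is at most $P(N\le b)+o(1)$. Some coefficient vector does not exceed the average, which proves the theorem.

To verify the remark after the theorem, note that $\Gamma=I$ here. On $\mathcal D_n$, the vector $e_j$ is feasible in (1) with objective one. Hence $\Lambda_{jj}=n^{-1}\sum_i\psi_{ji}^2\operatorname{var}(\varepsilon_i^\circ)\le1$. ∎

*Proof of Proposition 1.* (a) If the FDP is at most $1/2$, then $R(t_0)\le2s$. When $t_0$ is given by the infimum, continuity of $G$ and monotonicity of $R$ yield $dG(t_0)\le\alpha\{R(t_0)\vee1\}\le2s$. Otherwise, $G(t_0)\le1/p$.

(b) Let $s_1=\lceil d^{1/4}\rceil$, and define $t$ by $G(t)=\alpha s_1/(4d)$. Then $t\le\sqrt{2L-2\log L}$ for large $d$, and $qG(t)=\alpha s_1/4\to\infty$. With probability tending to one, all $s_1$ important genes pass $t$, and at least $s_1qG(t)/2$ of their interactions also pass it. On this event,
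$$dG(t)\{1+qG(t)\}\le2dqG(t)^2=\alpha s_1qG(t)/2\le\alpha R(t).$$
Hence $t_0\le t$ and $R(t_0)\ge\alpha s_1^2/8$. Only $s_1$ of these discoveries are true, so the FDP tends to one in probability. ∎
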